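# Discrete Boolean Models: Counting the Realizable Images, plus an Arithmetic Law for Digital Discs

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Boolean model with a fixed grain $H$ can only produce unions of translates of $H$. We ask how many such images there are. For every finite, convex, non-collinear $H\subset\mathbb Z^2$, we determine their exponential growth rate per pixel, $h(H)$, to within absolute constant factors, by a formula that involves only two grains at a time. For the dilates $rH$ of a centrally symmetric such element, we find the exact limit of $r\,h(rH)$. For the digital disc of radius $\rho$ centered at a lattice point, the answer is arithmetic. The rate has order $1/\rho$ when $\rho$ is an integer. It has order $\rho^{-6/5}(\ln\rho)^{-1/10}$, in probability, when $\rho$ is uniform on $[R,2R]$ and $R\to\infty$.

**Keywords:** Discrete Random Sets, Boolean Model, Mathematical Morphology, Entropy, Digital Discs

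## 1 Introduction

The *discrete Boolean model* of Sidiropoulos, Baras and Berenstein [11] selects lattice sites (the germs) independently, places a convex grain at each, and records the union. Their likelihood bounds are stated for *realizable* images, since all other images have probability zero, and they regard the finiteness of the set of realizations as an advantage of the discrete setting. They do not ask how large this set is. Its size is the number of nonzero values of the probability mass function, and its logarithm is the number of bits needed to store an arbitrary observation.

Several neighboring questions have been studied. In one dimension, counting the signals fixed by a morphological filter is a finite-state problem [12]. For planar arrays in which each 1 excludes other 1's from a large convex neighborhood of area $V$, the growth rate has order $(\log V)/V$ [9]. The closest work is that of Aurzada and Lifshits [1], who estimate the number of grains needed to reproduce a continuum Boolean model, and its quantization error, for balls of certain norms. We have not found the growth rate of realizable images for general convex grains, or for digital discs, in the literature.

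It turns out that the area of the grain is a poor guide to this rate. What matters is whether a short lattice segment can cut a piece off the grain. We first prove this for all convex grains (Theorem 1). We then treat the dilates of a symmetric element (Theorem 2) and digital discs (Theorem 3).

## 2 Realizable set fundamentals

A *structuring element* will be a finite set $H\subset\mathbb Z^2$ which contains the origin, does not lie on a line, and is convex. Convexity means that $H=P\cap\mathbb Z^2$, where $P$ is the convex hull of $H$ in $\mathbb R^2$. Both $\oplus$ and $+$ denote Minkowski addition, and $rH$ is the sum of $r$ copies of $H$. Triangulating $P$ into lattice triangles of area $1/2$ shows that $rH=rP\cap\mathbb Z^2$.

We write $\log$ for $\log_2$, and $f\asymp g$ when $f/g$ lies between two positive absolute constants. By Pick's formula, a lattice polygon of area $V>0$ contains between $V$ and $2V+2$ lattice points.

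**Definition 1** ([11]) *Let $B\subset\mathbb Z^2$ be finite. Each $z\in B$ is a germ with probability $\lambda_s(z)$, independently of the others. The germs receive i.i.d. bounded integer radii $R_z$. The union of the grains $z+R_zH$, restricted to $B$, is a* **Discrete Radial Boolean Random Set (DRBRS)**.

**Definition 2** *Let $B_n$ be an $n\times n$ window, and let $N_n$ be the number of distinct sets $L\oplus H$ with $L\subseteq B_n$. The* **support entropy** *of $H$ is*
$$h(H)=\lim_{n\to\infty}n^{-2}\log N_n .$$

The limit exists because $N_n\le N_k^{\lceil n/k\rceil^2}$. Restricting the images to $B_n$, or allowing germs in a margin of bounded width, changes the count by a factor $2^{O(n)}$. Hence a DRBRS with $0<\lambda_s<1$ and smallest possible radius $\underline R\ge1$ has $2^{h(\underline RH)n^2+o(n^2)}$ realizations on $B_n$.

**Definition 3** *A* **cut** *with vector $d\in\mathbb Z^2\setminus\{0\}$ is a pair $(z,z+d)$ of lattice points outside $H$ such that the segment $[z,z+d]$ meets $P$. Let $m(d)$ be the number of such cuts, and put*
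$$A(d)=\max_{x,y\in P}\det(d,x-y),\qquad \kappa(H)=\max_{d\ne0}\frac{\log(1+m(d))}{A(d)} .$$

**Remark:** The number $m(d)$ counts the pixels added when the two-grain image $H\cup(H+d)$ is replaced by its convex hull. Pick's formula gives
$$m(d)=|H|+A(d)+\gcd(d)-|H\cup(H+d)|\le 2A(d),$$
so the maximum defining $\kappa$ is attained. For fixed grain $H$ and constant intensity $1-q$, the generating functional of [11] satisfies $Q_X(\{x,x+d\})=q^{|H\cup(H+d)|}$ away from the border. Thus $\kappa$ can be computed from the widths of the grain and the values of $Q_X$ on sets of at most two points.

**Lemma 1** *Every image $L\oplus H$ equals $S\oplus H$ for some $S\subseteq L$ in which each germ $s$ has a* private pixel *$x_s$, covered by $s+H$ and by no other grain of $S$. For distinct $s,s'\in S$, the pair $(x_s-s',\,x_{s'}-s)$ is a cut.*

**Proof:** Take $S$ minimal under inclusion. The two points lie outside $H$ because the pixels are private. Their midpoint is also the midpoint of $x_s-s$ and $x_{s'}-s'$, so it lies in $P$. $\square$

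Such sets $S$ are called irredundant in graph theory. See [3] for the $3\times3$ square.

## 3 The support entropy of an arbitrary convex grain

**Theorem 1** *There is an absolute constant $C$ such that, for every structuring element $H$,*
$$\frac{\kappa(H)}{18}\le h(H)\le C\,\kappa(H).$$

**Proof:**

*Upper bound:* We split the set $S$ of Lemma 1 into short chains, and encode each chain as a sequence of cuts. All implied constants are absolute.

Let $V$ be the area of $P$, so that $V\le|H|\le6V$. Let $x,y\in H$ realize the diameter of $H$, and put $d=4(x-y)$. Every point of $H$ is the midpoint of a cut with vector $d$. Also $A(d)\le8V$, since $P$ contains two triangles on the base $[x,y]$ of total area $A(x-y)/2$. Therefore
$$\kappa\ge\frac{\log(1+|H|)}{8|H|}.$$

By John's theorem [5], there are a Euclidean norm $\|\cdot\|$ and a point $o$ such that $P$ contains the disc of radius 1 about $o$ and lies in the disc of radius 2. A unit square of this norm has ordinary area between $V/(4\pi)$ and $V/\pi$. Hence $A(d)\le2|H|\,\|d\|$ for all $d$. With $\eta=2\kappa|H|$, we obtain
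$$1+m(d)\le2^{\eta\|d\|},\qquad 1+|H|\le2^{4\eta}.\tag{1}$$

Partition the plane into congruent *cells* which, in this norm, are half-open squares of diameter $1/100$. Differences of lattice points in a cell lie in the lattice polygon $P-P$, whose area is at most $16V$. So a cell contains at most $34|H|$ lattice points.

The *class* of an ordered pair of cells $(E,E')$ consists of the pairs $(s,x_s)$ with $s\in S\cap E$ and $x_s\in E'$. It can be nonempty only if $E$ meets $B_n$ and $E'$ meets $E+P$. For large $n$ there are $O(n^2/|H|)$ such pairs of cells. It suffices to show that each class can take only $2^{O(\eta)}$ values, for then $\log N_n=O(\kappa n^2)$.

Fix $E,E'$, and let $U=E'-E$, a convex set of diameter at most $1/50$. If the class can have two members, then $U$ meets both $P$ and its complement, and so contains a boundary point of $P$. Take orthonormal coordinates centered at $o$, with this point on the positive vertical axis.

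Over $[-1,1]$, the upper boundary of $P$ is the graph of a concave function $f$ with values in $[0,2]$. Hence $f$ is 4-Lipschitz on $[-\frac12,\frac12]$. A point $y\in U$ lies in $P$ exactly when $y_2\le f(y_1)$. Consequently
$$y\in U\cap P,\quad y+w\in U\setminus P\quad\Longrightarrow\quad w_2>-4|w_1|.\tag{2}$$

Let $(s,x)$ and $(s',x')$ be two members of the class, and put $\sigma=s'-s$ and $\xi=x'-x$. The points $u=x-s$ and $u'=x'-s'$ lie in $U\cap P$. The points
$$z=u-\sigma=u'-\xi,\qquad z'=u+\xi=u'+\sigma$$
lie in $U\setminus P$ and form the cut of Lemma 1. Applying (2) to $w=\pm\sigma,\pm\xi$ gives $|\sigma_2|<4|\sigma_1|$ and $|\xi_2|<4|\xi_1|$.

Moreover, $\sigma_1$ and $\xi_1$ have the same sign. Otherwise $z_1$ and $z_1'$ would lie between $u_1$ and $u_1'$. Since $z+z'=u+u'$, concavity would give
$$f(z_1)+f(z_1')\ge f(u_1)+f(u_1')\ge u_2+u_2'=z_2+z_2',$$
contradicting $z,z'\notin P$.

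Call a cut $(z,z')$ a *step from $u$* if $z,z'\in U$, $z_1<u_1<z_1'$, and its slope lies in $[-4,4]$. Its *span* is $z_1'-z_1$. List the class from left to right. We have shown that consecutive members $(s,x)$ and $(s',x')$ give a step from $x-s$. This step and $(s,x)$ determine $(s',x')$. The spans $\sigma_1+\xi_1$ add up to at most $1/50$.

The main estimate is the following.

**Lemma 2** *For $u\in U\cap H$ and $t>0$, at most $2^{65\eta t}-1$ steps from $u$ have span at most $t$.*

*Proof of the lemma.* We may assume that $t\le1/50$ and that such steps exist. Let $\mathcal D$ be the set of their vectors. Each has norm at most $5t$, so by (1) it belongs to at most $2^{5\eta t}-1$ steps. It remains to prove that $|\mathcal D|\le2^{60\eta t}$.

Suppose first that all vectors of $\mathcal D$ are parallel. Then $\mathcal D\subseteq\{v,\dots,jv\}$, with $v$ primitive and $jv\in\mathcal D$. A cut with vector $jv$ extends along its line to $j+1$ cuts with vector $2jv$. So $|\mathcal D|\le m(2jv)\le2^{10\eta t}$.

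Otherwise, take vectors of largest and of smallest slope in $\mathcal D$. Let $d^+$ and $d^-$ be positive integer multiples of them whose first components lie in $[t,2t]$. Then $\|d^\pm\|\le10t$, and $\mathcal D$ lies in the lattice triangle with vertices $0,d^+,d^-$. With $I=|\det(d^+,d^-)|$, Pick's formula gives $|\mathcal D|\le I+1$.

If a step $(z,z')$ has slope $\tau$, then the maximum of $f(y)-\tau y$ on $[z_1,z_1']$ is attained in the interior. Thus $P$ has upper supporting lines parallel to $d^+$ and $d^-$, which touch it at abscissae within $t$ of $u_1$. Let $y^0$ be their intersection, and write points of the plane as $y^0-\alpha d^++\beta d^-$. Then $P$ lies in the quadrant $\alpha,\beta\ge0$.

The contact points have coordinates $(\alpha_0,0)$ and $(0,\beta_0)$. Their abscissae differ by at least $(\alpha_0+\beta_0)t$ and by at most $2t$. So the minimum of $\alpha+\beta$ on $P$ is at most 1. The maximum is at least 10, because $P$ contains a segment of length $2\ge10\|d^-\|$ parallel to $d^-$.

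Exactly $I$ lattice points $z$ have $2\le\alpha<3$ and $-1\le\beta<0$. Put $d^*=3(d^++d^-)$. For each such $z$, the line through $z$ and $z+d^*$ is a level line of $\alpha+\beta$ with value in $[1,3)$, so it meets $P$. Since $\beta<0$ at $z$ and $\alpha<0$ at $z+d^*$, it does so only between these two points. They therefore form a cut, and
$$|\mathcal D|\le I+1\le m(d^*)+1\le2^{60\eta t}.$$
This proves the lemma.

Now put $a=65\eta\ln2$, and give a step of span $t$ the weight $e^{-3at}$. By Lemma 2, the steps from any $u$ have total weight at most
$$\int_0^\infty3ae^{-3at}(e^{at}-1)\,dt=\tfrac12 .$$
Let the weight of a sequence of steps be the product of their weights. Given the first member of the class, all possible sequences have total weight at most $\sum_{k\ge0}2^{-k}=2$. Each sequence that comes from a class has weight at least $e^{-3a/50}\ge2^{-4\eta}$. So the class takes at most
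$$1+(34|H|)^2\,2^{1+4\eta}$$
values. This is $2^{O(\eta)}$ by (1), which also gives $\eta\ge1/2$.

*Lower bound:* Let $d=jv$ attain $\kappa$, with $v$ primitive and $j\ge1$. Call $\phi(y)=\det(v,y)$ the *level* of $y$. The levels of $P$ fill an interval of length $W=A(v)$.

The length of a chord of $P$ parallel to $d$ is a concave function of its level. So, for each cut with vector $d$, either all chords at or above its level, or all chords at or below it, are shorter than $d$. After possibly changing the sign of $\phi$, the first alternative holds for at least half of the cuts. Let $T$ be the set of their initial points, and put
$$P'=P\cap\{\phi\ge\min\nolimits_T\phi\},\qquad G=(P'-P'+[0,d])\cap\{0\le\phi\le W\}.$$
Then $T\subseteq P'-[0,d]$, and $\tau d\notin P'-P'$ whenever $|\tau|\ge1$.

For $z\in T$, the set $Y_z=(H-z)\cap\{\phi\ge0\}$ lies in $G$. It contains the points of $H-z$ of highest level, so it is nonempty and determines $z$.

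Choose a lattice vector $e$ with $\phi(e)=3W$. The lattice $\Gamma$ generated by $3d$ and $e$ has index $9A(d)$. The sets $x+G$, for $x\in\Gamma$, are disjoint. This is clear for points of different levels, and otherwise it follows from $G-G\subseteq2(P'-P')+[-d,d]$.

For each $x\in\Gamma$ with $x-T\subseteq B_n$, place either no germ, or one germ $x-z$ with $z\in T$. That grain has levels within $W$ of $\phi(x)$. It meets $x+G$ in $x+Y_z$, and it meets no other set $x'+G$. Every choice can therefore be read from the image, and
$$h(H)\ge\frac{\log(1+|T|)}{9A(d)}\ge\frac{\log(1+m(d))}{18A(d)}.\qquad\square$$

Rows of grains, each with an exposed part, are also used for the lower bounds in [1]. Weighting steps by their spans is Shannon's method for symbols of unequal duration [10].

**Remark:** Up to absolute constants, $\kappa(H)$ is also the largest Shannon entropy per pixel of a DRBRS with fixed grain $H$ and arbitrary intensity function. The entropy is at most $h(H)$. Conversely, take $\lambda_s=1/(2|T|)$ on $\Gamma-T$, and zero elsewhere. The traces of the image on the sets $x+G$ are then independent. Each of the $1+|T|$ traces used above has probability at least $1/(4|T|)$. By concavity of entropy, each $x$ contributes at least $\frac14\log(1+|T|)$ bits.

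## 4 The support entropy of large grains

### 4.1 Dilates of a symmetric structuring element

The grains of a DRBRS are the dilates $rH$. When $H$ is centrally symmetric, the constant in Theorem 1 can be identified asymptotically.

Let $P_0$ be the translate of $P$ centered at the origin. For a vertex $a$ of $P_0$, let $T_a$ be the closed cone generated by $P_0-a$, and put
$$C_a=\{d\in\mathbb Z^2:\det(d,y)<0\text{ for all }y\in T_a\setminus\{0\}\}.$$
A lattice vector lies in $C_a\cup-C_a$ exactly when it lies outside $T_a\cup-T_a$. For $d\in C_a$ we have $\det(d,a)=A(d)/2$. Hence there is a unique $c_a>0$ with
$$\sum_{d\in C_a}2^{-c_a\det(d,a)}=1 .$$

**Theorem 2** *For every centrally symmetric structuring element $H$,*
$$\lim_{r\to\infty}r\,h(rH)=\max_a c_a .$$

**Remark:** For the five-point cross, the equation is $\sum_{i\ge1}(2i-1)2^{-ci}=1$. So $h(rH)\sim(\log3)/r$.

**Proof:** Put $c=\max_ac_a$, and let $\|\cdot\|$ be the norm with unit ball $P_0$. Identify each germ with the center of its grain, so that germs lie in a fixed translate of $\mathbb Z^2$. An *$a$-chain* is a sequence whose increments lie in $C_a$.

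*Upper bound:* Implied constants depend only on $H$. Fix a small $\epsilon>0$, and let $r$ and then $n$ be large. The germs and private pixels of Lemma 1 satisfy $\|x_s-s\|\le r<\|x_s-s'\|$ for $s\ne s'$. It follows that

(i) *the segments $[s,x_s]$ are pairwise disjoint.*

Indeed, a common point would give $\|x_s-s'\|+\|x_{s'}-s\|\le2r$ by the triangle inequality. This is the classical non-crossing argument for Monge's transport rays.

Form classes as in Theorem 1, now with square cells of diameter $\epsilon r$. At most $O(\epsilon^{-4}r^{-2}n^2)$ germs are alone in their class. Call these *solitary*.

For any other germ $s$, Lemma 1 gives a segment within $\epsilon r$ of $x_s-s$ which meets $rP_0$ and has both ends outside it. Such a segment meets two distinct edges. For small $\epsilon$ they are adjacent, and the segment lies within $O(\epsilon r)$ of their common vertex. Thus
$$x_s-s=ra+O(\epsilon r)$$
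for a unique vertex $a$, which we call the *type* of $s$. The inequality $\|x_s-s'\|>r$ now gives

(ii) *if $s$ has type $a$ and another germ satisfies $s'-s=\tau ra+O(\epsilon r)$ with $\tau\ge0$, then $\tau=O(\epsilon)$ or $\tau\ge2-O(\epsilon)$.*

For each $a$, partition the plane into half-open strips of width $\epsilon r$ parallel to $a$. By (ii), the germs of type $a$ in one strip fall into *clusters* of diameter $O(\epsilon r)$, at mutual distances greater than $r$. There are $O(\epsilon^{-1}r^{-2}n^2)$ clusters in all.

Near $ra$, the polygon $rP_0$ coincides with $ra+T_a$. If two germs of a cluster had $s-s'\in T_a$, then $x_s-s'=(x_s-s)+(s-s')$ would lie in $rP_0$, which is impossible. So a cluster, ordered by $\det(\cdot,a)$, is an $a$-chain. Let $s^-,s^+$ be its ends, and put $w=\det(s^+-s^-,a)$.

At most $2^{cw}$ such chains have these ends. To see this, run a random walk from $s^-$ which takes the step $d\in C_a$ with probability $2^{-c_a\det(d,a)}$. It follows any given chain to $s^+$ with probability $2^{-c_aw}$, and these events are disjoint.

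To bound the sum of the numbers $w$, attach to each cluster the parallelogram
$$[s^-,s^+]+[J\epsilon,1-J\epsilon]\,ra ,$$
which has area $(1-2J\epsilon)rw$. We claim that these are disjoint if $J$ is a large enough constant depending on $H$, and $\epsilon$ is small. Suppose that two of them meet, and that their clusters have types $a,a'$ and first germs $s,s'$. Then
$$s+\tau ra=s'+\tau'ra'+O(\epsilon r),\qquad \tau,\tau'\in[J\epsilon,1-J\epsilon],$$
with an implied constant independent of $J$. There are three cases.

- If $a'=a$, both clusters lie in one strip and $\|s-s'\|<r$. So the clusters coincide.
- If $a'=-a$, then $s'-s=(\tau+\tau')ra+O(\epsilon r)$. This contradicts (ii).
- Otherwise $a$ and $a'$ are linearly independent. The points $s+\tau(x_s-s)$ and $s'+\tau'(x_{s'}-s')$ are $O(\epsilon r)$ apart, and changing $\tau,\tau'$ by $O(\epsilon)$ makes them equal. This contradicts (i).

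Comparing areas gives
$$\sum w\le\frac{(n+O(r))^2}{(1-2J\epsilon)r}.$$

The set $S$ is determined by its solitary germs, the triples $(a,s^-,s^+)$, and the chains. The first two amount to $O(\epsilon^{-4}r^{-2}n^2)$ items out of $O(r^2n^2)$ candidates. Using $\sum_{i\le k}\binom Ni\le(eN/k)^k$, we obtain
$$h(rH)\le\frac{c}{(1-2J\epsilon)r}+O\!\left(\frac{\log r}{\epsilon^4r^2}\right).$$
Multiply by $r$, let $r\to\infty$, and then let $\epsilon\to0$.

*Lower bound:* Choose $a$ with $c_a=c$, and let $0<c'<c$. Some finite $F\subset C_a$ satisfies $\sum_{d\in F}2^{-c'\det(d,a)}>1$. The $k$-th power of this sum grows exponentially, whereas sums of $k$ elements of $F$ take only $O(k^2)$ values. So there is $D\in C_a$ with at least $2^{c'\omega}$ $a$-chains from $0$ to $D$, where $\omega=\det(D,a)$.

Call these chains *blocks*, and measure levels by $\phi=\det(D,\cdot)$. All blocks lie in $|\phi|\le b$, for some $b$ independent of $r$.

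A *band* consists of two rows of germs, each obtained by concatenating arbitrary blocks. The upper row is offset from the lower by a fixed lattice vector of level greater than $2b$. The grains of a band occupy a range of levels of length $2r\omega+O(1)$. Repeat the band, with fresh choices of blocks, along a lattice vector $e$ with $\phi(e)=2r\omega+O(1)$, chosen so that these ranges are disjoint. Keep only the block positions at which every block fits in the window.

The image determines every block. Suppose that an upper row has its block ends at level $\ell$, and consider the covered pixels of its band at levels at least $\ell-b+r\omega$. The lower row does not reach these levels. For large $r$, these pixels are exactly the lattice points at such levels in the cones $s+ra+T_a$, where $s$ runs over the upper row.

Order points by $y\preceq y'$ when $y-y'\in T_a$. The tips $s+ra$ are pairwise incomparable, so they are precisely the maximal pixels in this set. The lower row is recovered in the same way from the vertex $-a$.

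There are two blocks for each point of the lattice $\mathbb ZD+\mathbb Ze$, whose index is $\phi(e)$. Therefore
$$h(rH)\ge\frac{2c'\omega}{2r\omega+O(1)}.$$
Multiply by $r$, let $r\to\infty$, and then let $c'\to c$. $\square$

### 4.2 Digital discs and sums of two squares

Let $\|\cdot\|$ now be the usual Euclidean norm, and let $H_\rho=\{z\in\mathbb Z^2:\|z\|\le\rho\}$ for real $\rho\ge1$. The convex hull of $H_\rho$ has order $\rho^{2/3}$ edges [2], so an average edge has length of order $\rho^{1/3}$. This suggests a support entropy of order $\rho^{-4/3}$. By Theorem 1, however, a single unusually short cut raises the entropy, and most discs have one.

**Theorem 3** *There is an absolute constant $C$ with the following properties.*

*(a) For all $\rho\ge1$, we have $C^{-1}\rho^{-4/3}\le h(H_\rho)\le C\rho^{-1}$. For integer $\rho$, we have $h(H_\rho)\asymp\rho^{-1}$.*

*(b) Let $\rho$ be uniform on $[R,2R]$, and put $h_R=R^{-6/5}(\ln R)^{-1/10}$. For every $\mu\ge1$,*
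$$\liminf_{R\to\infty}\ \Pr\big(\mu^{-1}h_R\le h(H_\rho)\le\mu h_R\big)\ge1-C\mu^{-5}.$$

**Proof:** Since $A(d)\asymp\rho\|d\|$, Theorem 1 gives
$$h(H_\rho)\asymp\frac{\gamma}{\rho},\qquad\gamma=\max_{d\neq0}\frac{\log(1+m(d))}{\|d\|}.\tag{3}$$

A line at distance $\rho-y$ from the origin, with $0\le y\le\rho$, will be said to have *depth* $y$. It meets the Euclidean disc in a chord of length $l=2\sqrt{y(2\rho-y)}$, so
$$2\sqrt{\rho y}\le l\le3\sqrt{\rho y}.\tag{4}$$
Let $v$ be primitive, and let $\{\cdot\}$ denote the fractional part. The lattice lines parallel to $v$ which meet the disc have depths $(\{\rho\|v\|\}+i)/\|v\|$, for $i=0,1,\dots$, with at most two lines at each depth.

If such a line has $l\ge\|v\|$, it contains a point of $H_\rho$. The nearest lattice points on it outside the disc then form a cut of length at most $3l$. Thus
$$l\ge\|v\|\quad\Longrightarrow\quad\gamma\ge1/(3l).\tag{5}$$

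Conversely, a cut with vector $d=jv$ lies on a line with $l<\|d\|$, whose depth is less than $\|d\|^2/(4\rho)$ by (4). Each line carries at most $j$ such cuts. Hence
$$m(d)\le2j\Big(1+\frac{\|d\|^3}{4\rho}\Big),\qquad\text{and}\qquad m(d)=0\ \text{ unless }\ \{\rho\|v\|\}<\frac{j^2\|v\|^3}{4\rho}.\tag{6}$$

*Part (a):* By (6), $m(d)\le3\|d\|^4$, so $\gamma=O(1)$. For integer $\rho$, the points $(\pm1,\rho)$ form a cut, so $\gamma\ge1/2$.

For general $\rho$, take $v=(\lceil\rho^{1/3}\rceil,1)$ and a lattice line parallel to it with depth between $1/\|v\|$ and $2/\|v\|$. For large $\rho$, (4) gives $\|v\|\le l\le5\rho^{1/3}$, and (5) applies. Bounded values of $\rho$ give finitely many discs, each with $h>0$.

*Part (b):* We use three classical results.

**Lemma 3**

1. *(Landau [6]) The number $\nu(x)$ of positive integers up to $x$ that are sums of two squares satisfies $\nu(x)\sim c_0x/\sqrt{\ln x}$, with $c_0>0$.*
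2. *(Selberg; see [7, Ch. 1]) For every arc $I$ of $\mathbb R/\mathbb Z$ and integer $N\ge1$, there is a real trigonometric polynomial $\psi\le\mathbf 1_I$ of degree at most $N$ with $\int_0^1(\mathbf 1_I-\psi)=1/(N+1)$.*
3. *(Montgomery and Vaughan [8]) If finitely many real frequencies $\omega$ are at least $\Delta$ apart, then*
$$\int_R^{2R}\Big|\sum_\omega a_\omega e^{2\pi i\omega\rho}\Big|^2d\rho\le(R+\Delta^{-1})\sum_\omega|a_\omega|^2 .$$

Fix $\theta>0$, and put $t=\theta R^{1/5}(\ln R)^{1/10}$. By (3), it is enough to prove that, for large $R$,
$$\Pr(\gamma\ge1/t)=O(\theta^5),\qquad\Pr\big(\gamma<1/(33t)\big)=O(\theta^{-5}),$$
with absolute implied constants.

*Upper bound:* Suppose that $\gamma\ge1/t$. Then some $d=jv$ satisfies $\|d\|\le t\log(1+m(d))$. Since $m(d)\le3\|d\|^4$, we have $\|d\|=O(t\log t)$, and so $\|d\|^3\le R$ for large $R$. Now (6) gives $m(d)\le3j$, and hence
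$$\|v\|\le t_j:=\frac{t\log(1+3j)}{j},\qquad\{\rho\|v\|\}<\frac{j^2t_j^3}{4R}.$$

The last event has probability at most $j^2t_j^3/(2R)$. It depends on $v$ only through the integer $\|v\|^2$, which is a sum of two squares. Therefore
$$\Pr(\gamma\ge1/t)\le\frac1{2R}\sum_{j\ge1}j^2t_j^3\,\nu(t_j^2).$$
For $j\le\sqrt t$ we have $t_j^2\ge t$, so $\nu(t_j^2)=O(t_j^2/\sqrt{\ln R})$. For larger $j$ we use $\nu(t_j^2)\le t_j^2$. The series $\sum j^{-3}\log^5(1+3j)$ converges, and its tail beyond $\sqrt t$ is $O(t^{-1/2})$. So the probability is
$$O\!\left(\frac{t^5}{R\sqrt{\ln R}}\right)=O(\theta^5).$$

*Lower bound:* Let $\mathcal N$ be the set of square-free sums of two squares in $(t^2/4,t^2]$. If $k$ is a sum of two squares and $p^2\mid k$ for a prime $p$, then $k/p^2$ is also a sum of two squares. So the number of such $k\le x$ that are not square-free is at most
$$\sum_p\nu(x/p^2)\le\Big(\sum_pp^{-2}+o(1)\Big)\nu(x).$$
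Here we used Landau's theorem for $p\le\ln x$, and $\nu(y)\le y$ for the other primes. Since $\sum_pp^{-2}<1/2$ and $\nu(x/4)\sim\nu(x)/4$, we have $|\mathcal N|\ge\nu(t^2)/4$ for large $R$.

Put $\delta=t^3/R$, which tends to zero. Call $k\in\mathcal N$ *good* if $\{\rho\sqrt k\}\in[\delta,3\delta]$. For a good $k$, write $k=\|v\|^2$. The vector $v$ is primitive because $k$ is square-free. Some lattice line parallel to $v$ has depth in $[t^2/R,6t^2/R]$. By (4), its chord satisfies $2t\le l\le11t$, so $\gamma\ge1/(33t)$ by (5). It remains to bound the probability that no $k$ is good.

Take $\psi$ from Lemma 3, with $I=[\delta,3\delta]$ and $N=\lfloor1/\delta\rfloor$. Its Fourier coefficients satisfy $\hat\psi(0)\ge\delta$ and $|\hat\psi(j)|\le\int_0^1|\psi|\le3\delta$. Define
$$Z(\rho)=\sum_{k\in\mathcal N}\big(\psi(\rho\sqrt k)-\hat\psi(0)\big)=\sum_{k\in\mathcal N}\ \sum_{0<|j|\le N}\hat\psi(j)\,e^{2\pi ij\sqrt k\,\rho}.$$
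If no $k$ is good, then $Z\le-\delta|\mathcal N|$.

For distinct pairs $(j,k)$ and $(j',k')$ with $j,j'>0$, square-freeness gives $j^2k\ne j'^2k'$. Hence
$$|j\sqrt k-j'\sqrt{k'}|=\frac{|j^2k-j'^2k'|}{j\sqrt k+j'\sqrt{k'}}\ge\frac1{2Nt}\ge\frac{t^2}{2R}\ge\frac1R .$$
The same holds for two negative frequencies, and frequencies of opposite signs differ by at least 2. The third part of Lemma 3 gives
$$E Z^2\le2\cdot|\mathcal N|\cdot2N\cdot9\delta^2\le36\,\delta|\mathcal N| .$$
By Markov's inequality, the probability that no $k$ is good is at most
$$\frac{36}{\delta|\mathcal N|}=O\!\left(\frac{R\sqrt{\ln R}}{t^5}\right)=O(\theta^{-5}).\qquad\square$$

Treating square-free radicands as independent frequencies is a familiar device in the study of lattice point error terms [4].

**Remark:** The logarithm in (b) appears because lattice directions of equal length produce short chords at the same radii. The number of separate chances for a short cut is therefore the number of distinct lengths, rather than the number of directions.

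## 5 Conclusions

We have determined, up to absolute constants, the growth rate of the number of images that a planar discrete Boolean model with a non-collinear convex grain can produce. The rate is governed by the convex deficiency of a pair of grains. For the dilates of a centrally symmetric element, its leading constant is found by solving one explicit equation per vertex. For discs, it depends on the arithmetic of the radius, and integer radii have a larger rate than most radii by a power of $\rho$.

Two questions are not settled here. We do not know the analog of Theorem 2 for elements without central symmetry, where the non-crossing argument no longer matches the band construction. We also do not know whether $h(H_\rho)\ge\rho^{-6/5-o(1)}$ for every radius. For all radii we have proved only the exponent $4/3$.
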